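# Optimal A Priori Bounds for the Approximate Parameterization of Intersection Curves

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the intersection curve of two real algebraic surfaces of degree at most $k$ without a common component, restricted to the cube $[-1,1]^3$. The curve may be singular or nearly singular. Let $k\varepsilon$ be smaller than an absolute constant, and put $L=\log(1/(k\varepsilon))$. We show that the curve lies within Hausdorff distance $\varepsilon$ of a rational spline with $O(k^3)$ segments of degree $O(L)$. The constants are absolute, so the coefficients of the surfaces play no role.

For $k\ge4$ this is optimal. The number of control points needed in the worst case is $\Theta(k^3L)$ for rational splines and $\Theta(k^3L\log L)$ for polynomial splines. We also bound the distance for rational splines of prescribed degree. For $k\ge 4$, this bound is sharp up to constants, including a constant factor in its exponent.

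## 1 Introduction

Two algebraic surfaces rarely meet in a rational curve, so geometric modeling systems store their intersection in approximate form. Many algorithms produce such approximations of plane and space curves, see e.g. [BX97, GL04, RSS11, CJGL12]. The method of Jüttler and Chalmovianský [JC07] lets a rational Bézier segment grow along the curve and optimizes both its control points and its weights. The error is certified afterwards, by an estimate which degenerates when the surfaces are almost tangent. They pose the problem of finding a priori distance bounds.

For a fixed regular arc, Taylor expansion provides a bound, but its constants depend on the coefficients of the surfaces. Bounds which involve only the degree $k$ come from the theory of smooth parameterizations. For plane curves, truncating the analytic charts of Yomdin [Yom08, Yom15] gives splines with $O_k(\log^2(1/\varepsilon))$ control points. The charts of Binyamini, Cluckers and Novikov [BCN24] give $k^2(\log(1/\varepsilon))^{O(1)}$.

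The closest earlier work is that of Binyamini and Novikov [BN19]. They cover a curve by holomorphic images of discs and annuli, whose number is bounded by an unspecified polynomial in $k$. They also observe that covering the hyperbola $xy=\varepsilon$ by discs alone takes about $\log\log(1/\varepsilon)$ charts. This obstruction concerns charts which lie exactly on the curve. It does not bound the size of an approximating spline.

We determine the worst-case size up to absolute constants, simultaneously in $k$ and $\varepsilon$. Consider two surfaces of degree at most $k$ without a common component. For all integers $n\ge3$ and $j\ge2$, their intersection curve in the cube is approximated by $O(jk^3)$ rational segments of degree at most $n$ with error

$$O(k^{-1}j^{-n/4}).\tag{1}$$

For $k\ge4$, only the constants in this statement, including the factor $1/4$, can be improved. For $k\ge4$ and small $k\varepsilon$, the worst-case number of control points needed for the tolerance $\varepsilon$ is

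$$\Theta(k^3L)\ \text{ for rational splines},\qquad \Theta(k^3L\log L)\ \text{ for polynomial splines},\tag{2}$$

where $L=\log(1/(k\varepsilon))$. Thus free weights save a factor of order $\log L$ in the worst case.

The use of annuli and of the hyperbolic metric is taken from [BN19]. For fixed $k$, the orders in $\varepsilon$ of our upper bounds can also be derived from their covering. The new parts are a covering whose size is linear in the degree and the genus, and the lower bounds, which hold for arbitrary splines. The lower bound for rational splines uses the length–area method of Ahlfors [Ahl35] and the straightening of triangles due to Gromov and Thurston [Gro82].

Section 2 fixes the notation. Section 3 covers the curve by charts and fits segments to them, and Section 4 deduces the a priori bounds. The lower bounds are proved in Section 5.

## 2 Preliminaries

We state the approximation problem and bound the total genus of an intersection curve.

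### 2.1 The approximation problem

Let $f,g\in\mathbb R[x,y,z]$ be non-constant polynomials of degree at most $k$ without a common factor. Let $C\subset\mathbb R^3$ be their common zero set and $Q=[-1,1]^3$. We assume that $C\cap Q\ne\emptyset$. A point of $C$ is *regular* if $\nabla f\times\nabla g\neq\mathbf 0$ there.

A *rational segment* of degree at most $n$ is a curve

$$\mathbf x(t)=(x_1(t),x_2(t),x_3(t))/x_0(t),\qquad t\in[0,1],$$

where the $x_r$ are real polynomials of degree at most $n$ and $x_0$ has no zero in $[0,1]$. Its *weights* are the Bernstein coefficients of $x_0$. It is *polynomial* if $x_0=1$.

A *spline* $S$ is a finite collection of segments. Constant segments are allowed, since $C\cap Q$ may have isolated points. The *size* of $S$ is the number $\sum(n_i+1)$ of its control points, where the $n_i$ are the degrees of the segments. We write $\mathrm{HD}(S,M)$ for the two-sided Hausdorff distance between a set $M$ and the union of the segments.

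The same notions apply in $\mathbb R^N$, with $Q=[-1,1]^N$. The letter $K$ denotes positive constants which may change from line to line. They depend only on $N$, and hence are absolute for space curves.

### 2.2 Real branches

Let $\Gamma\subset\mathbb C^N$ be an irreducible algebraic curve of degree $d$ which is invariant under complex conjugation. The normalization of its projective closure is a compact Riemann surface $X$, whose genus is denoted by $\gamma$. Conjugation induces an anti-holomorphic involution $\sigma$ of $X$. The coordinates are meromorphic functions $\nu=(\nu_1,\dots,\nu_N)$ on $X$ of degree at most $d$, and $\nu\circ\sigma=\bar\nu$. We put

$$X_Q=\{p\in X\mid\sigma(p)=p,\ \nu(p)\in Q\},\qquad \Gamma_Q=\nu(X_Q).$$

**Lemma 1** *Let $\Gamma$ run through the conjugation-invariant irreducible components of the complex curve $f=g=0$. Then $\sum d\le k^2$ and $\sum\gamma\le k^3$. The set $C\cap Q$ consists of the sets $\Gamma_Q$ and at most $4k^3$ further points.*

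*Proof* The homogenized polynomials, of degrees $k_1,k_2\le k$, define a one-dimensional complete intersection scheme $Z\subset\mathbb P^3$. Bézout's theorem gives the first bound. The Koszul resolution gives

$$h^1(\mathcal O_Z)=1+\tfrac12k_1k_2(k_1+k_2-4)\le k^3.$$

Let $\tilde Z$ be the normalization of $Z_{\rm red}$. Both maps
$$H^1(\mathcal O_Z)\to H^1(\mathcal O_{Z_{\rm red}})\to H^1(\mathcal O_{\tilde Z})$$
are surjective. For the first one this holds because $H^2$ vanishes on a curve, and for the second one because the cokernel of the sheaf map has finite support. Since $h^1(\mathcal O_{\tilde Z})$ is the sum of the genera of all components, the second bound follows.

A point of $C$ which is not the image of a real point of $\tilde Z$ is singular on $Z_{\rm red}$. There are finitely many such points. The image of $\tilde Z(\mathbb R)$ is closed, so they are isolated in $C$. By [Mil64], $C$ has at most $k(2k-1)^2$ connected components. $\square$

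## 3 Charts and approximating segments

This section covers $X_Q$ by charts of two types and approximates the curve on each of them.

### 3.1 Discs and necks

Fix an integer $m\ge1$. A *chart* consists of a compact interval $I\subset\mathbb R$, a domain $D\subset\mathbb C$ containing it, and a locally injective holomorphic map $\chi:D\to X$. We require that $\chi$ is injective on $I$, that $\chi(\bar\zeta)=\sigma(\chi(\zeta))$, and that $\varphi=\nu\circ\chi$ satisfies

$$\|\varphi(\zeta)-\mathbf p\|_\infty\le1/m\qquad(\zeta\in D)\tag{3}$$

for some $\mathbf p\in\mathbb R^N$. Two types of charts are admitted.

1. *Disc:* $I=[-1,1]$, and $D$ is the open $2$-neighborhood of $I$.
2. *Neck:* $I=[0,T]$, $D$ is the strip $-2<\operatorname{Re}\zeta<T+2$, and $\chi$ has period $2\pi i$.

No bound on $T$ is imposed.

**Lemma 2** *The set $X_Q$ is covered by the arcs $\chi(I)$ of at most $K(\gamma+md)$ charts.*

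*Proof* Remove from $X$ the poles of the $\nu_r$, and all points where some $m\nu_r$ takes one of the values $l\pm i$ with $l\in\{-m,\dots,m\}$. The number $s$ of removed points satisfies $3\le s\le Nd(4m+3)$. The remaining surface $Y$ contains $X_Q$. It has a complete conformal metric of curvature $-1$ and of area

$$2\pi(2\gamma-2+s)\le K(\gamma+md),\tag{4}$$

and $\sigma$ is an isometry of $Y$.

*The thin part.* Let $\operatorname{inj}$ denote the injectivity radius, which is a 1-Lipschitz function, and let $0<\rho\le1/2$. By the collar theorem [Bus92, Chapter 4], each component $U$ of $\{\operatorname{inj}<\rho\}$ is either a horocyclic neighborhood of a puncture (a cusp) or an equidistant neighborhood of a simple closed geodesic (a tube). There are at most $3\gamma-3+s$ tubes. Conformally,

$$U=\{\alpha<\operatorname{Re}\zeta<\beta\}/2\pi i\mathbb Z,$$

with $\alpha=-\infty$ for a cusp, and the metric depends only on $\operatorname{Re}\zeta$.

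Each circle $\operatorname{Re}\zeta=\text{const}$ has length at most $2\sinh\rho$. Indeed, in a cusp its length is $2\sinh(\operatorname{inj})$. In a tube, at distance $r$ from a core of length $\ell$, its length is $\ell\cosh r$, whereas $\sinh(\operatorname{inj})=\sinh(\ell/2)\cosh r$.

*Bounding the coordinates.* Each function $\psi=m\nu_r-l$ omits the values $i,-i,\infty$ on $Y$. By the Schwarz–Pick lemma, it is Lipschitz from $Y$ to the Riemann sphere, with an absolute constant $c_0$.

Fix a small absolute constant $\theta>0$ with two properties. A closed spherical disc of radius $\theta$ contains at most one of $i,-i,\infty$. A set of spherical diameter at most $4\theta$ which meets $\{|w|\le1/2\}$ lies in $\{|w|\le1\}$. Now fix $\rho$ such that $2c_0\sinh\rho\le\theta$.

The image under $\psi$ of a ball of radius $\rho$ has diameter at most $\theta$. We claim that $\psi(U)$ has diameter at most $4\theta$ for each thin component $U$; compare the lemmas in [BN19, Section 5].

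We may assume that $\psi$ is not constant. Let $U'\subset U$ be a closed annulus bounded by two of the circles. The images of these circles lie in two closed discs of radius $\theta$. The complement $\Omega$ of the two discs is connected and contains an omitted value. The set $\psi(U')\cap\Omega$ is open and closed in $\Omega$, so it is empty. Hence the connected set $\psi(U')$ lies in the union of the discs and has diameter at most $4\theta$. Exhausting $U$ proves the claim.

Suppose that such a ball or thin component contains a point $p\in X_Q$. For each $r$ choose $l$ with $|m\nu_r(p)-l|\le1/2$. Then $|m\nu_r-l|\le1$ on the whole set, which is (3).

In particular, no cusp meets $X_Q$. Such a cusp would be $\sigma$-invariant, so its puncture would be fixed by $\sigma$. All $\nu_r$ would have finite real values there, and no point of this kind was removed.

*Points with $\operatorname{inj}\ge\rho'=\rho/10$.* Among these points of $X_Q$, choose a maximal $\rho'/4$-separated set. The balls of radius $\rho'/8$ about its elements are disjoint and embedded. By (4) there are at most $K(\gamma+md)$ of them.

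On each concentric ball of radius $\rho'$, the involution $\sigma$ is the reflection in a diameter. Identify this ball conformally with $|\zeta|<3$, so that the center becomes $0$ and $\sigma$ becomes conjugation. The ball of radius $\rho'/4$ then lies in $|\zeta|\le1$. The resulting disc charts cover all points under consideration.

*Points with $\operatorname{inj}<\rho'$.* Such a point of $X_Q$ lies in a $\sigma$-invariant tube $U$, at distance at least $0.9\rho$ from $\partial U$. The metric on $U$ is at most $\pi^{-1}\sinh\rho\,|d\zeta|$. Hence the real part of its coordinate differs from both $\alpha$ and $\beta$ by at least $0.9\pi\rho/\sinh\rho>2$.

An anti-conformal involution of $U$ with a fixed point has, after a rotation, one of the forms $\zeta\mapsto\bar\zeta$ and $\zeta\mapsto\alpha+\beta-\bar\zeta$. In the first case the fixed points form the two segments $\operatorname{Im}\zeta\in\{0,\pi\}$, and two neck charts cover the points in question. In the second case they form the core circle, which is covered by four disc charts $\zeta'\mapsto(\alpha+\beta)/2+i(\text{const}+\zeta')$. The bound on the number of tubes completes the proof. $\square$

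### 3.2 Fitting one segment

Consider a chart and an interval $J=[a,b]\subset I$. A segment $\mathbf x$ *fits $J$ with error $\eta$* if there is an increasing homeomorphism $\tau:[0,1]\to J$ such that $\|\mathbf x(t)-\varphi(\tau(t))\|\le\eta$ for all $t$, and

$$\mathbf x(0)=\varphi(a),\quad \mathbf x(1)=\varphi(b),\quad \mathbf x'(0)=\lambda\varphi'(a),\quad \mathbf x'(1)=\mu\varphi'(b)\tag{5}$$

with $\lambda,\mu>0$. At regular points of the curve we have $\varphi'\ne\mathbf 0$, and (5) gives the $G^1$ boundary conditions of [JC07].

**Lemma 3** *Let $R\ge2$ and $n\ge3$.*

(i) *If $D$ contains the open disc with center $(a+b)/2$ and radius $R(b-a)/2$, then a polynomial segment of degree at most $n$ fits $J$ with error $KR^{-n/2}/m$.*

*Now let the chart be a neck, and let $J$ have distance at least $\log R$ from $\partial D$.*

(ii) *If $n\ge6$, then a rational segment of degree at most $n$ with positive weights fits $J$ with error $KR^{-n/4}/m$.*

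(iii) *A polynomial segment of degree at most $3$ fits $J$ with error $K/(Rm)$.*

*Proof* We use that, for $q\ge0$,

$$\sum_{l>q}(l+1)R^{-l}\le R^{-(q+1)/2}\sum_{l\ge1}(l+1)2^{-l/2}\le KR^{-(q+1)/2}.\tag{6}$$

(i) Rescale $J$ to $[-1,1]$. By (3) and Cauchy's estimate, the Taylor coefficient of order $l\ge1$ has norm at most $KR^{-l}/m$. By (6), the remainder after order $n$ and its derivative are bounded by $KR^{-n/2}/m$. Add the cubic Hermite interpolant of the remainder to the Taylor polynomial.

(ii) Expand $\varphi(\zeta)=\sum_{l\in\mathbb Z}\mathbf c_le^{l\zeta}$, where $\mathbf c_l\in\mathbb R^N$. Cauchy's estimate near the two boundary lines of $D$ gives

$$\|\mathbf c_le^{l\zeta}\|\le KR^{-|l|}/m\qquad(\zeta\in J,\ l\ne0).\tag{7}$$

Truncate the series at $|l|\le q=\lfloor n/2\rfloor$. The remainder $\mathbf r$ satisfies $\|\mathbf r\|+\|\mathbf r'\|\le KR^{-n/4}/m$ on $J$. The functions

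$$u=\frac{e^\zeta-e^a}{e^b-e^a},\qquad v=\frac{e^{-\zeta}-e^{-b}}{e^{-a}-e^{-b}}$$

map $J$ onto $[0,1]$, and $|u'(b)|,|v'(a)|\ge1$. Therefore

$$\mathbf r(b)\,u^2(3-2u)+\frac{\mathbf r'(b)}{u'(b)}\,u^2(u-1)+\mathbf r(a)\,v^2(3-2v)+\frac{\mathbf r'(a)}{v'(a)}\,v^2(v-1)$$

is bounded by $KR^{-n/4}/m$ on $J$. It has the same values and derivatives as $\mathbf r$ at $a$ and $b$.

Add this function to the truncated series. Since $q\ge3$, the sum is a polynomial of degree at most $2q$ in $w=e^\zeta$, divided by $w^q$. Substituting $w=(1-t)e^a+te^b$ gives the segment. The Bernstein coefficients of $w^q$ are positive, and they remain so under degree elevation.

(iii) By (7), $\|\varphi-\mathbf c_0\|+\|\varphi'\|\le K/(Rm)$ on $J$. The cubic defined by (5) with $\lambda=\mu=1$ therefore stays within $K/(Rm)$ of $\mathbf c_0$, as does $\varphi(J)$. $\square$

## 4 A priori distance bounds

We combine the two lemmas, first for a single irreducible curve and then for an intersection curve.

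**Theorem 1** *Let $\Gamma\subset\mathbb C^N$ be an irreducible, conjugation-invariant curve of degree $d$ and geometric genus $\gamma$, with $\Gamma_Q\neq\emptyset$. Let $m\ge1$ be an integer.*

(a) *For all integers $n\ge3$ and $j\ge2$, there is a rational spline $S$ with at most $Kj(\gamma+md)$ segments of degree at most $n$ such that $\mathrm{HD}(S,\Gamma_Q)\le Kj^{-n/4}/m$.*

(b) *For every $L\ge2$, there is a polynomial spline $S$ with at most $K(\gamma+md)\log L$ segments of degree at most $KL$ such that $\mathrm{HD}(S,\Gamma_Q)\le e^{-L}/m$.*

*All weights are positive, and all non-constant segments satisfy (5).*

*Proof* Mark the end points of the arcs of Lemma 2. Also mark the at most $2Nd$ points where a non-constant $\nu_r$ equals $\pm1$. The marked points cut $X_Q$ into at most $K(\gamma+md)$ arcs and isolated points. The isolated points become constant segments. Each arc corresponds to a subinterval of the interval $I$ of one chart, and we cut it further.

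(a) For a disc, cut $I$ into $j$ equal parts and apply Lemma 3(i) with $R=2j$.

For a neck, cut at the points whose distance from an end of $I$ is $2l(\log j)/j$, where $1\le l\le j$. A piece of length at most $2(\log j)/j$ is handled by (i) with $R=2\sqrt j\le 2j/\log j$. Any other piece has distance at least $2\log j$ from $\partial D$. There we take $R=j^2$, and use (ii) if $n\ge6$ and (iii) if $n\le5$.

In every case the error is at most $Kj^{-n/4}/m$.

(b) For a disc, apply (i) with $R=2$ and with $n$ a sufficiently large multiple of $L$.

For a neck, let $l_0$ be the least integer with $2^{l_0}\ge L+\log K_1$, where $K_1\geq1$ is the constant of (iii). Cut $I$ at its midpoint and at the points whose distance from $\partial D$ is $2^l$, where $1\le l\le l_0$. This produces at most $K\log L$ pieces. If a piece has distance at least $2^{l_0}$ from $\partial D$, use (iii). Otherwise its length is at most its distance from $\partial D$, and (i) applies with $R=2$ as before. $\square$

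**Theorem 2** *Let $f,g$ have degree at most $k$ and no common factor, and let $C\cap Q\ne\emptyset$.*

(a) *For all integers $n\ge3$ and $j\ge2$, there is a rational spline $S$ with at most $Kjk^3$ segments of degree at most $n$ such that*
$$\mathrm{HD}(S,C\cap Q)\le Kk^{-1}j^{-n/4}.$$

(b) *Let $L=\log(1/(k\varepsilon))\ge2$. Then $\mathrm{HD}(S,C\cap Q)\le\varepsilon$ is achieved by at most $Kk^3$ rational segments, and also by at most $Kk^3\log L$ polynomial segments, of degree at most $KL$.*

*The constant $K$ is absolute. All weights are positive, and the non-constant segments satisfy the $G^1$ boundary conditions at every end point which is a regular point of $C$.*

*Proof* Apply Theorem 1 with $m=k$ to the components in Lemma 1, and add the remaining points as constant segments. We have $\sum(\gamma+kd)\le2k^3$. The rational case of (b) is (a) with $j=2$ and with $n$ a large multiple of $L$. $\square$

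*Example 1* The sphere $(x-1)^2+y^2+z^2=4$ meets the cylinder $x^2+y^2=r^2$ in a curve which tends to Viviani's window as $r\to1$. The a posteriori estimate of [JC07] degenerates near the emerging double point $(-1,0,0)$. After scaling into $Q$, Theorem 2 gives error $O(2^{-n/4})$ with a bounded number of segments of degree $n$, uniformly in $r$.

*Remark 1* The hypotheses of Lemma 3 pass from an interval to its subintervals. Consider a marching method which works with the degree and tolerance of Theorem 2, and which always extends the current segment as far as the tolerance permits. In each step it reaches at least the next knot of our construction. Hence it obeys the same bound on the number of segments. This is the strategy of [JC07] with an ideal corrector.

## 5 Lower bounds

We study segments near two plane quartics, and then place about $k^3$ small copies of these quartics on one intersection curve. No continuity or interpolation conditions are imposed on the splines.

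### 5.1 Rational segments near the Fermat quartic

Let $F=x_1^4+x_2^4-x_0^4$. Its zero set $V\subset\mathbb P^2(\mathbb C)$ is a nonsingular curve of genus $3$. We use the Fubini–Study metric, with Kähler form $\omega$, and put

$$\Phi(x)=\log\frac{\|x\|^4}{|F(x)|}.$$

Fix a tubular neighborhood $U$ of $V$ with its projection $\Pi:U\to V$. Choose $s_0>0$ such that the compact set $U_0=\{\Phi\ge s_0\}$ lies in $U$.

**Lemma 4** *Let $\Sigma$ be a compact connected subsurface of the sphere with smooth, possibly empty, boundary. Let $y:\Sigma\to U_0$ be smooth, and let $\ell$ be the length of $y|_{\partial\Sigma}$. Then*
$$\Bigl|\int_\Sigma y^*\omega\Bigr|\le K\min(\ell,\ell^2).$$

*Proof* Let $\ell_i$ be the lengths of the boundary loops. Note that $\sum\min(\ell_i,\ell_i^2)\le\min(\ell,\ell^2)$.

Let $\omega_V$ be the hyperbolic area form of $V$. Since $U$ deformation retracts onto $V$, we have $\omega=c\,\Pi^*\omega_V+d\beta$ on $U$, with a constant $c$ and a smooth 1-form $\beta$. The integral of $\beta$ over the $i$-th loop is at most $K\min(\ell_i,\ell_i^2)$ in modulus. For a short loop this holds because, in local coordinates, $\beta$ differs along it from a constant form by $O(\ell_i)$. Moreover, $\Pi$ has bounded differential on $U_0$. It therefore suffices to prove the lemma for maps into $V$, with the hyperbolic metric and the form $\omega_V$.

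A closed curve of length $\lambda$ in the hyperbolic plane encloses a signed area of modulus at most $\min(\lambda,\lambda^2)$. Indeed, in polar coordinates about one of its points, the area form has the primitive $(\cosh r-1)\,d\vartheta$, whose norm is $\tanh(r/2)\le\min(1,r)$.

Choose a base point on each boundary loop. Deform the loop, keeping this point fixed, into the geodesic loop in its homotopy class, and attach the homotopy to $\Sigma$. Lifting to the hyperbolic plane shows that the integral changes by at most $4\min(\ell_i,\ell_i^2)$. Contractible loops become constant, and we close the corresponding holes by constant maps.

Let $b$ be the number of remaining holes. Then $b\le\ell/\ell_0$, where $\ell_0$ is the length of a shortest non-contractible loop in $V$. If $b=0$, the integral now vanishes, since $\pi_2(V)=0$. The case $b=1$ is impossible, since the remaining loop would bound a disc.

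If $b\ge2$, decompose the sphere with $b$ holes into $3b-4$ triangles whose vertices are the base points. Replace the images of the edges by geodesics, and those of the triangles by geodesic triangles. As the universal cover of $V$ is contractible, this is a homotopy relative to the boundary, so the integral is unchanged. Each geodesic triangle has area less than $\pi$. The integral is thus at most $3\pi\ell/\ell_0$ in modulus. Since $\ell\ge\ell_0$, this is at most $K\min(\ell,\ell^2)$. $\square$

**Lemma 5** *Let $(u(t),v(t))$ be a planar rational segment of degree at most $n$ with $|u^4+v^4-1|\le\eta<1$ on $[0,1]$. If the interval $u([0,1])$ has length $h>0$, then*
$$\log(1/\eta)\le Kn\log(6/h).$$

*Proof* We have $n\ge1$ and $h<3$. The segment extends to a non-constant holomorphic map $x=(1:u:v):\mathbb P^1\to\mathbb P^2$ of degree at most $n$. Its image is not contained in $V$, since $V$ has positive genus. Hence $\psi=\Phi\circ x$ is smooth apart from finitely many points where it equals $+\infty$. It has finitely many critical values, because $e^{-2\psi}$ is semialgebraic.

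On $[0,1]$ we have $\psi\ge s_1=\log(1/\eta)$, and we may assume that $s_1>s_0$. For a regular value $s\in(s_0,s_1)$, let $\Sigma_s$ be the component of $\{\psi\ge s\}$ which contains $[0,1]$. Put $A(s)=\int_{\Sigma_s}x^*\omega$, and let $\ell(s)$ be the length of $x|_{\partial\Sigma_s}$. Lemma 4 gives $A\le K\min(\ell,\ell^2)$.

Next we show that $h\le K\ell$. The function $u$ is the composition of $x$ with the projection from the point $(0:0:1)\notin U_0$. Hence $u(\partial\Sigma_s)$ has spherical length at most $K\ell$, and $u(\Sigma_s)$ has spherical area at most $KA$.

Consider the vertical segments $\xi+i[0,1]$ with $\xi\in u([0,1])$. They lie in a fixed bounded part of $\mathbb C$ and start in $u(\Sigma_s)$. By the open mapping theorem, each of them either meets $u(\partial\Sigma_s)$ or lies in $u(\Sigma_s)$. The values $\xi$ of the first kind have measure at most $K\ell$, and those of the second kind have measure at most $KA$. Thus $h\le K(\ell+A)\le K\ell$. Altogether,

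$$h^2+A+A^2\le K\ell^2.\tag{8}$$

Fix a conformal metric on $\mathbb P^1$, and let $\varrho$ be the factor by which $x$ stretches lengths. Where $\psi$ is finite, its Laplacian equals that of $4\log\|x\|$, computed with a local holomorphic lift of $x$. The latter is non-negative and has total integral at most $8\pi n$. Green's formula gives

$$\int_{\partial\Sigma_s}|\nabla\psi|\le\int_{\{\psi=s\}}|\nabla\psi|=\int_{\{\psi<s\}}\Delta\psi\le8\pi n.$$

The coarea formula gives $-A'(s)=\int_{\partial\Sigma_s}\varrho^2/|\nabla\psi|$. By the Cauchy–Schwarz inequality, $\ell^2\le-8\pi nA'$. Together with (8), this yields

$$1\le Kn\,\frac{-A'}{h^2+A+A^2}.$$

The function $A$ is non-increasing, also across the critical values. Integration therefore gives

$$s_1-s_0\le Kn\int_0^\infty\frac{dA}{h^2+A+A^2}\le Kn\bigl(1+\log(1+h^{-2})\bigr).$$

Since $n\ge1$ and $h<3$, the assertion follows. $\square$

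### 5.2 Polynomial segments near an almost singular quartic

**Lemma 6** *Let $0<\kappa<1$. Let $(u(t),v(t))$ be a planar polynomial segment of degree at most $n$ such that*
$$|u(1-u)v(1-v)-\kappa|\le\kappa^2\quad\text{on }[0,1].$$
*Then*
$$\int_{u([0,1])\cap(0,1/2]}\frac{d\xi}{\xi\log(1/\xi)}\le\frac{Kn}{\log(1/\kappa)}.$$

*Proof* We may assume that $n\ge1$. Substitute $t=(1+\cos\vartheta)/2$. Then $u(1-u)v(1-v)-\kappa$ is a trigonometric polynomial of degree at most $4n$, which is bounded by $\kappa^2$ on the real axis. By the maximum principle, its modulus is at most $\kappa^2e^{4n|\operatorname{Im}\vartheta|}$. This is less than $\kappa$ in the strip

$$|\operatorname{Im}\vartheta|<a=\frac{\log(1/\kappa)}{4n}.$$

Consequently, $u$ omits the values $0$ and $1$ in this strip.

The interval $[0,\pi]$ has length $\pi^2/(2a)$ in the hyperbolic metric of the strip. By the Schwarz–Pick lemma, its image has at most this length in the hyperbolic metric of $\mathbb C\setminus\{0,1\}$. On $(0,1/2]$ the density of that metric is at least $1/(K\xi\log(1/\xi))$, see [Ahl73, Chapter 1]. $\square$

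### 5.3 Intersection curves with many ovals

For small $\eta>0$ and $\kappa=\sqrt\eta$ we use the following two models.

| Model | $G(u,v)$ | $W$ | $E$ |
|---|---|---|---|
| 1 | $u^4+v^4-1$ | $(-2,2)^2$ | $[-1,1]$ |
| 2 | $u(1-u)v(1-v)-\kappa$ | $(0,1)^2$ | $[8\kappa,1/2]$ |

In both models, $O=\{G=0\}\cap W$ is a compact oval on which $\nabla G\neq\mathbf 0$, and its projection to the $u$-axis contains $E$. Furthermore, $|G|>\eta$ on $\partial W$, and $O$ has distance greater than $\eta$ from $\partial W$. In Model 2 the last two facts hold because $G=-\kappa$ on $\partial W$, and because $u(1-u)$ and $v(1-v)$ are at least $4\kappa$ on $O$.

**Lemma 7** *There are absolute constants $K_0,\varepsilon_0>0$ with the following property. Let $k\ge4$, $0<\varepsilon\le\varepsilon_0/k$ and $\eta=K_0\sqrt{k\varepsilon}$, and choose one of the models. Then there are polynomials $f,g$ of degree at most $k$, defining a nonsingular irreducible curve, such that every spline $S$ with $\mathrm{HD}(S,C\cap Q)\le\varepsilon$ contains at least $(k/24)^3$ disjoint families of segments of the following kind.*

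*For each family, an affine map $\mathbb R^3\to\mathbb R^2$ takes its members to planar segments $(u_i,v_i)$ with $|G(u_i,v_i)|\le\eta$ on $[0,1]$, and the closed $\eta$-neighborhoods of the intervals $u_i([0,1])$ cover $E$.*

*Proof* Put $\delta=\sqrt{k\varepsilon}$ and $m=\lfloor k/4\rfloor\ge k/8$. Let $T_m$ be the Chebyshev polynomial, and let $\mathcal Z$ be the set of its zeros in $[-3/4,3/4]$. The formula $T_m(\cos\vartheta)=\cos m\vartheta$ shows that $\mathcal Z$ has at least $m/3$ elements, with mutual distances at least $1/m$. It also gives $m\le|T_m'|\le2m$ on $\mathcal Z$, and $|T_m''|\le Km^2$ on $[-7/8,7/8]$. Define

$$P(x,y,z)=\delta^{-1}\bigl(T_m(x),T_m(y),T_m(z)\bigr),\qquad f_0=G(P_1,P_2),\qquad g_0=P_3,$$

and let $C_0$ be the real zero set of $f_0$ and $g_0$.

For $\mathbf a\in\mathcal Z^3$, let $B_{\mathbf a}$ be the cube with center $\mathbf a$ and half side $5\delta/m$. If $\varepsilon_0$ is small, these cubes are disjoint and lie in $[-7/8,7/8]^3$. Let $\Lambda_{\mathbf a}$ be the linearization of $P$ at $\mathbf a$. On $B_{\mathbf a}$ we have $\|P\|\le K$ and $\|P-\Lambda_{\mathbf a}\|\le K\delta$. Since $m\varepsilon/\delta\le\delta$, it follows that

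$$\|\Lambda_{\mathbf a}(\mathbf p)-P(\mathbf q)\|\le K\delta\qquad\text{if }\mathbf q\in B_{\mathbf a},\ \|\mathbf p-\mathbf q\|\le2\varepsilon.\tag{9}$$

Along the corresponding edge of $B_{\mathbf a}$, each coordinate of $P$ has non-zero derivative, and its range contains $[-4,4]$. Hence $P$ maps the set $O_{\mathbf a}=B_{\mathbf a}\cap P^{-1}(O\times\{0\})$ onto $O\times\{0\}$, and all points of $O_{\mathbf a}$ are regular points of $C_0$.

Choose a generic pair $f,g$ of degree $k$ close to $f_0,g_0$. By Bertini's theorem, it defines a nonsingular irreducible curve. If the perturbation is small enough, then $C\cap Q$ lies within $\varepsilon$ of $C_0$, by compactness. Also, each $O_{\mathbf a}$ lies within $\varepsilon$ of $C\cap Q$, by the implicit function theorem. Thus $S$ lies within $2\varepsilon$ of $C_0$, and each $O_{\mathbf a}$ lies within $2\varepsilon$ of $S$.

Put $W_{\mathbf a}=\Lambda_{\mathbf a}^{-1}(W\times(-1,1))$. The $2\varepsilon$-neighborhood of its closure lies in $B_{\mathbf a}$. Let $\mathbf p$ be a point of $S$ in this closure, and write $\Lambda_{\mathbf a}(\mathbf p)=(u,v,w)$. If $K_0$ is large enough, then (9) gives $|G(u,v)|\le\eta$ and $|w|\le\eta$. The choice of $K_0$ does not depend on $\kappa$, since $\nabla G$ does not. We then decrease $\varepsilon_0$ so that $\eta$ is small.

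It follows that $S$ avoids $\partial W_{\mathbf a}$. Each segment which meets $W_{\mathbf a}$ is therefore contained in it. These segments form the family of $\mathbf a$, and the affine map consists of the first two components of $\Lambda_{\mathbf a}$.

Finally, each $\mathbf q\in O_{\mathbf a}$ is within $2\varepsilon$ of a point $\mathbf p$ of $S$. By (9), $\Lambda_{\mathbf a}(\mathbf p)$ is within $\eta$ of $P(\mathbf q)$, so $\mathbf p\in W_{\mathbf a}$. This proves the covering property. $\square$

**Theorem 3** *There are absolute constants $K,\varepsilon_0>0$ such that the following holds for every $k\ge4$. In each statement, $C$ is the real part of a nonsingular irreducible intersection curve of two surfaces of degree at most $k$, and it meets $Q$.*

(a) *For all integers $n\ge1$ and $j\ge2$, there is a curve $C$ such that every rational spline $S$ with at most $jk^3$ segments of degree at most $n$ satisfies*
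$$\mathrm{HD}(S,C\cap Q)>k^{-1}j^{-Kn}.$$

*Now let $0<\varepsilon\le\varepsilon_0/k$ and $L=\log(1/(k\varepsilon))$.*

(b) *There is a curve $C$ such that every rational spline $S$ with $\mathrm{HD}(S,C\cap Q)\le\varepsilon$ has size at least $k^3L/K$.*

(c) *There is a curve $C$ such that every polynomial spline $S$ with $\mathrm{HD}(S,C\cap Q)\le\varepsilon$ has size at least $k^3L\log L/K$.*

*Proof* We apply Lemma 7. In a given family, let $n_i$ be the degrees of the segments and $h_i$ the lengths of the intervals $u_i([0,1])$. For small $\varepsilon_0$ we have $\log(1/\eta)\ge L/4$.

(a) Use Model 1 with $\varepsilon=k^{-1}j^{-K_2n}$, where $K_2$ is a large constant, and suppose that the distance is at most $\varepsilon$. Some family has at most $24^3j$ members. The covering property gives

$$\sum(h_i+2\eta)\ge2.\tag{10}$$

Since $\eta=K_0j^{-K_2n/2}$, one of the $h_i$ is at least $1/(24^3j)$ if $K_2$ is large. Lemma 5 now yields

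$$\tfrac14K_2\,n\log j\le Kn\log(6\cdot24^3j).$$

This is false for a sufficiently large absolute constant $K_2$.

(b) Use Model 1. Lemma 5 and the inequality $\log(6/h)\le6/h$ give $h_i\le Kn_i/\log(1/\eta)$. Also, $\eta\le1/\log(1/\eta)$. By (10), each family has size $\sum(n_i+1)\ge\log(1/\eta)/K$. Summing over the families gives the assertion.

(c) Use Model 2, and give $E$ the measure $d\xi/(\xi\log(1/\xi))$. Its total mass exceeds $\log\log(1/(8\kappa))$. Replacing an interval by its $\eta$-neighborhood adds mass at most
$$\frac{2\eta}{8\kappa\log2}\le\kappa\le\frac1{\log(1/\kappa)}.$$
Lemma 6 and the covering property show that each family satisfies

$$\log\log\frac1{8\kappa}\le\frac{K\sum(n_i+1)}{\log(1/\kappa)}.$$

Since $\log(1/\kappa)\ge L/8$ and $L$ is large, its size is at least $L\log L/K$. Again we sum over the families. $\square$

Theorems 2 and 3 together establish (1) and (2).

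*Remark 2* Both theorems hold for plane curves of degree at most $k$, with $k^2$ in place of $k^3$. In this case $\sum d\le k$ and $\sum\gamma\le k^2$, and there are at most $2k^2$ isolated points. In Lemma 7 one omits the third coordinate.

## 6 Conclusion

Tangential and almost tangential intersections do not force large approximations. Rational segments of degree $O(L)$ can follow necks of any length, and $O(k^3)$ such segments suffice for every intersection curve. For $k\ge4$ the resulting size is optimal in the worst case, and polynomial splines need an additional factor of order $\log L$.

Several questions remain. Our construction relies on uniformization, and we have neither turned it into a numerical algorithm nor computed its constants. The spline follows the branches of the curve, but we do not claim that it is ambient isotopic to the curve. The lower bounds do not cover $k\le3$. Finally, the curves in Theorem 3 depend on $\varepsilon$, and we do not know whether one fixed curve for each $k$ can require order $k^3\log(1/\varepsilon)$ control points as $\varepsilon\to0$.
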